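\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Dominance Between Independent\\ Deterministic Information Providers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study oracles that send deterministic public signals to privately informed players on a finite state space, and ask how little a dominating oracle can know about the information of the oracle it dominates. Even when the players have a unique common knowledge component, the two oracles can be independent. In that case, if the dominated oracle's partition has $m$ atoms, the least possible number of atoms of the dominating oracle is exactly $2^m-1$. If there are $c$ components, and they too are independent of the dominated oracle, it is $\max\{2^m-c,2^{m-1}\}$. If the component is unique and the oracles are only required to have no non-trivial event in common, it is $2m-1$. These minima range over all information structures of the players, and are attained with two players.
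\end{abstract}

\bigskip
\noindent\emph{Journal of Economic Literature} classification numbers: C72, D82, D83.

\newpage
\section{Introduction}

Suppose that a public agency stops issuing its reports, and a private forecaster offers to take its place. The forecaster claims that, whatever disclosure policy the agency might have adopted, it has a policy of its own with the same effect on the market. An auditor then inspects the two databases and finds that they are statistically independent. Has the claim been refuted? Market participants read every announcement together with what they already know, so the forecaster need not say what the agency would have said. Still, one would expect that it must know something about it.

We examine this question in the model of \citet{LLW2026}. Players have private partitions of a finite state space. An \emph{oracle} has a partition of its own, and publicly announces a deterministic function of it. Oracle~1 \emph{dominates} Oracle~2 if each signaling strategy of Oracle~2 can be replaced by one of Oracle~1 without changing the equilibrium outcomes of any game. \citet{LLW2026} show by a four-state example that dominance does not imply refinement, even when the players have a unique common knowledge component (CKC). They also prove that, with a unique CKC, mutual dominance forces the two partitions to coincide. These results do not say how far one-sided dominance can be from refinement.

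We show that it can be as far as possible, and we compute what this requires of the dominating oracle. Let $F_1$ and $F_2$ be the oracles' partitions, and let $F_2$ have $m$ atoms. Table~\ref{tab:summary} gives the least number of atoms of $F_1$ among all models with a unique CKC in which Oracle~1 dominates Oracle~2. The first row is immediate, and the other two are proved here.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lc@{}}
\hline
Relation between the oracles & Least number of atoms of $F_1$\\
\hline
$F_1$ refines $F_2$ & $m$\\
No non-trivial event is measurable in both & $2m-1$\\
$F_1$ and $F_2$ are independent & $2^m-1$\\
\hline
\end{tabular}
\caption{\footnotesize The size of a dominating oracle with a unique CKC.}
\label{tab:summary}
\end{table}

The last row is a special case of our main result (Theorem~\ref{thm:independent}). The forecaster's claim may therefore be true, but then its information takes about $m$ bits to write down, against $\log_2m$ bits for the agency. The theorem also measures the value of common knowledge for this purpose. As long as the CKCs are independent of $F_2$, each additional CKC saves exactly one atom, until the number of atoms reaches $2^{m-1}$.

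The exponential bound does not rest on exact independence. With a unique CKC, a dominating oracle that always considers at least $t$ atoms of $F_2$ possible must have at least $2^t-1$ atoms (Theorem~\ref{thm:partial} and Corollary~\ref{cor:partial}).

Finally, the middle row comes from a sharp inequality for the meet of the two partitions (Theorem~\ref{thm:meet}). With a unique CKC, dominance implies
\[
|F_2|-|F_1\wedge F_2|\ \le\ |F_1|-|F_2|.
\]
The left-hand side vanishes exactly when $F_1$ refines $F_2$. This is a one-sided and quantitative form of the mutual dominance theorem, and it has that theorem as an immediate consequence.

\subsection{Relation to literature}

The comparison of oracles extends the comparison of experiments of \citet{Blackwell1951} to games, and relies on the notion of common knowledge of \citet{Aumann1976}. The closest work is \citet{LLW2026}. We use their model and their characterization of dominance, strengthen their Theorem~2, and determine how far the phenomenon in their Example~3 extends. \citet{LLW2025} also treat stochastic signaling, under which dominance with a unique CKC amounts to refinement. \citet{Brooks2024} obtain a condition close to refinement by requiring a comparison to hold whatever other information a decision maker has. Our question arises because signals are deterministic and the players' partitions are held fixed in the comparison.

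A public message may be independent of a secret and yet reveal it to a receiver who holds a key. This goes back to \citet{Shannon1949}, and \citet{Cavounidis2025} study when given side information can be used in this way. Our problem differs in two respects. With a unique CKC the players have no common key. Moreover, Oracle~1 must reproduce every partial disclosure of Oracle~2, without telling any player more than that disclosure would.

The lower bound in Theorem~\ref{thm:independent} uses the polynomial method. The idea of showing that the derivatives of a vanishing polynomial also vanish is taken from the solution of the joints problem \citep{GuthKatz2010,Kaplan2010,Quilodran2010}. Here the vanishing spreads along the players' information sets. Theorem~\ref{thm:partial} adds the standard passage to leading monomials \citep[see, e.g.,][]{Anstee2002} and the edge-isoperimetric inequality for the cube \citep{Harper1964,Hart1976}. The lemma behind Theorem~\ref{thm:meet} is a statement about binary quotients of graphic matroids. For equal ranks it reduces to the unique representability of binary matroids \citep[see][]{Oxley2011}, and a rank difference of one is the setting of a structure theorem of \citet{Oxley1987}. We need all rank differences, and give a direct proof.

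\section{The model}

Let $\Omega$ be a non-empty finite state space with a common prior $\mu$ of full support. Each player $i$ in a finite set $N$, where $|N|\ge2$, has a partition $\Pi_i$ of $\Omega$. For partitions $F$ and $F'$, we write $|F|$ for the number of atoms of $F$, $F\vee F'$ for the coarsest common refinement, and $F\wedge F'$ for the finest common coarsening, or \emph{meet}. The partitions are \emph{independent} if $\mu(A\cap B)=\mu(A)\mu(B)$ for all $A\in F$ and $B\in F'$. The CKCs are the atoms of $\mathcal C=\bigwedge_{i\in N}\Pi_i$.

Oracles~1 and~2 have partitions $F_1$ and $F_2$. A \emph{strategy} of an oracle is a function $\tau$ from $\Omega$ to a countably infinite set of signals that is constant on each atom of the oracle's partition. We identify $\tau$ with the partition it induces. A game $G$ specifies finite action sets and payoffs that depend on the state and the action profile. In the game $G(\tau)$, the strategy $\tau$ is known and its signal is public, so player $i$ acts on the partition $\Pi_i\vee\tau$.

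Throughout, we write
\[
c=|\mathcal C|,\qquad m=|F_2|,\qquad F_2=\{B_1,\dots,B_m\},\qquad [m]=\{1,\dots,m\}.
\]

\subsection{Dominance and matching}

\begin{definition}
Oracle~1 \emph{dominates} Oracle~2 if each strategy $\tau_2$ of Oracle~2 has a counterpart $\tau_1$ of Oracle~1 such that, in all games $G$, the Nash equilibria of $G(\tau_1)$ and of $G(\tau_2)$ induce the same set of distributions over states and action profiles.
\end{definition}

Say that $\tau_1$ \emph{matches} $\tau_2$ if $\Pi_i\vee\tau_1=\Pi_i\vee\tau_2$ for all $i\in N$. Theorem~1 of \citet{LLW2026} states that Oracle~1 dominates Oracle~2 if and only if every strategy of Oracle~2 is matched by some strategy of Oracle~1. In particular, dominance does not depend on the prior.

Two distinct states are \emph{adjacent} if some player cannot tell them apart. The CKCs are the connected components of the resulting graph on $\Omega$. Matching can be read off this graph.

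\begin{obs}\label{obs:matching}
A strategy $\tau_1$ matches $\tau_2$ if and only if, for all adjacent states $\omega$ and $\omega'$,
\[
\tau_1(\omega)=\tau_1(\omega')\quad\Longleftrightarrow\quad\tau_2(\omega)=\tau_2(\omega').
\]
\end{obs}

It follows that dominance is preserved when all partitions are restricted to one CKC. The results below that assume a unique CKC therefore apply to each component of a general model.

\section{Dominance by an independent oracle}

We begin with an example in which the dominating oracle knows nothing about the information of the other.

\begin{example}[Independence is compatible with dominance]\label{ex:six}
Let $\Omega=\{1,\dots,6\}$ with the uniform prior, and let
\[
\Pi_1=\{\{1,2\},\{3,4\},\{5,6\}\},\qquad
\Pi_2=\{\{1\},\{2,3\},\{4,5\},\{6\}\}.
\]
The adjacent states are the consecutive ones, so there is a unique CKC. Oracle~1 knows the state modulo~$3$ and Oracle~2 knows it modulo~$2$. Their partitions are independent. Oracle~2 can only stay silent or disclose the parity, and the parity separates every adjacent pair. So does the residue modulo~$3$. Hence Oracle~1 dominates Oracle~2.
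\end{example}

Now take $m\ge4$ not divisible by $3$, extend the same chain to $3m$ states, and let Oracle~2 know the state modulo $m$. The residue modulo~$3$ is still independent of $F_2$, and it still matches full disclosure. However, it is no longer enough for dominance, which also involves the partial disclosures of Oracle~2.

\subsection{The exact size}

Our main result determines how many atoms are needed.\footnote{All proofs not given in the text are in the Appendix.}

\begin{theorem}\label{thm:independent}
Assume that $F_2$ is independent of $F_1$, and that $F_2$ is independent of $\mathcal C$. If Oracle~1 dominates Oracle~2, then
\[
|F_1|\ \ge\ \max\{2^m-c,\ 2^{m-1}\}.
\]
For all $m\ge1$ and $c\ge1$, there is a two-player model that satisfies both assumptions, in which Oracle~1 dominates Oracle~2 and equality holds.
\end{theorem}

With a unique CKC, the second assumption is automatic and the bound is $2^m-1$. The proof of the bound uses independence only to ensure that every atom of $F_1$, and every CKC, meets every atom of $F_2$. It uses dominance only for the $m$ strategies that announce whether a given atom $B_j$ has occurred.

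The idea is as follows. The $m$ matching strategies assign to each atom of $F_1$ a list of $m$ signals, which we view as a point of $\mathbb R^m$. Consider a multilinear polynomial that vanishes at all these points. At a state in $B_j$, ask whether its $j$th partial derivative vanishes at the corresponding point. The answer turns out to be common knowledge among the players. Thus one linear condition per atom of $F_1$, and one per CKC, make all these derivatives vanish. We show that these conditions force all $2^m$ coefficients of the polynomial to be zero.

\begin{example}[The assumption on the CKCs cannot be dropped]
Let $\Omega=[m]\times[m]$ with the uniform prior. At the state $(a,b)$, Oracle~1 knows $a$, Oracle~2 knows $b$, and every player knows the set $\{a,b\}$. The oracles are independent, and any strategy $g(b)$ is matched by $g(a)$. So $m$ atoms suffice. Here it is always common knowledge that all but at most two atoms of $F_2$ have not occurred.
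\end{example}

\subsection{A construction of dominating oracles}

The models that attain our bounds all have the same form. Oracle~2 knows an index $j\in[m]$, and Oracle~1 knows a vector $v\in\mathbb Z^m$, which may be thought of as the balances of $m$ accounts. Whenever a player hesitates between two states, their indices differ, and their vectors differ by a non-zero transfer between the two corresponding accounts. If Oracle~2 groups the indices and announces the realized group, Oracle~1 announces the total balance of each group. A transfer changes these totals exactly when it crosses groups.

Formally, let $e_1,\dots,e_m$ be the unit vectors. Call $(v,j)$ and $(w,k)$ in $\mathbb Z^m\times[m]$ \emph{linked} if $j\ne k$ and $w-v$ is a non-zero multiple of $e_k-e_j$. A non-empty set of pairs is \emph{connected} if any two of its members are joined by a sequence of links within the set.

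\begin{proposition}\label{prop:construction}
Let $V\subset\mathbb Z^m$ be finite. Let $X_1,\dots,X_c$ be connected subsets of $V\times[m]$ whose union projects onto $V$ and onto $[m]$. Then there is a two-player model with CKCs $C_1,\dots,C_c$ and oracle partitions $F_1=\{A_v:v\in V\}$ and $F_2=\{B_1,\dots,B_m\}$, in which Oracle~1 dominates Oracle~2 and
\[
A_v\cap B_j\cap C_l\ne\varnothing\quad\Longleftrightarrow\quad(v,j)\in X_l.
\]
\end{proposition}

To obtain independent oracles with a unique CKC, we need $V\times[m]$ itself to be connected. Given such a set for $m$ indices, two translated copies of it give two connected pieces for $m+1$ indices, and a single additional vector joins the pieces. This yields the sizes $1,3,7,\dots,2^m-1$. For $m=3$, the seven vectors are
\[
(1,0,0),\ (0,1,0),\ (-1,2,0),\quad(-1,0,2),\ (-2,1,2),\ (-3,2,2),\quad(0,0,1).
\]

\subsection{Partial ignorance}

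We now drop independence. For $A\in F_1$, let $t(A)$ be the number of atoms of $F_2$ that meet $A$. Refinement means that $t(A)=1$ for all $A$, while independence implies that $t(A)=m$ for all $A$. The next theorem restricts all the intermediate cases.

\begin{theorem}\label{thm:partial}
Assume that there is a unique CKC. If Oracle~1 dominates Oracle~2, then
\[
\sum_{A\in F_1}2^{-t(A)}\ \ge\ 1-2^{-m}.
\]
\end{theorem}

If $t(A)\ge t$ for all $A$, then $t\le m$, and the theorem gives $|F_1|2^{-t}\ge1-2^{-t}$. This proves the following corollary.

\begin{corollary}\label{cor:partial}
Assume that there is a unique CKC and that Oracle~1 dominates Oracle~2. If every atom of $F_1$ meets at least $t$ atoms of $F_2$, then $|F_1|\ge2^t-1$.
\end{corollary}

Equivalently, at some state a dominating oracle narrows the other oracle's information down to at most $\log_2(|F_1|+1)$ possibilities. The models of Theorem~\ref{thm:independent} with $c=1$ give equality in Theorem~\ref{thm:partial} for every $m$. Taking $m=t$, they give equality in the corollary for every $t$. We do not determine the least size when both $m$ and $t$ are prescribed and $1<t<m$.

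\section{Dominance and the information common to the oracles}

A second way to measure the distance from refinement is through $F_1\wedge F_2$, which describes the events that both oracles can announce. It has $m$ atoms when $F_1$ refines $F_2$, and a single atom when the oracles have no non-trivial event in common. The following theorem makes no assumption on the players' partitions or on independence.

\begin{theorem}\label{thm:meet}
If Oracle~1 dominates Oracle~2, then
\[
|F_1|+|F_1\wedge F_2|\ \ge\ 2(m-c+1).
\]
For all positive integers $m,c,k$ with $k\le m-c+1$, there is a two-player model with $|F_1\wedge F_2|=k$ in which Oracle~1 dominates Oracle~2 and equality holds.
\end{theorem}

The case $c=k=1$ is the middle row of Table~\ref{tab:summary}. More generally, with a unique CKC, each atom by which $F_1\wedge F_2$ falls short of $F_2$ must be offset by an atom by which $F_1$ exceeds $F_2$.

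\begin{corollary}\label{cor:rigid}
Assume that there is a unique CKC and that Oracle~1 dominates Oracle~2. Then
\[
0\ \le\ |F_2|-|F_1\wedge F_2|\ \le\ |F_1|-|F_2|.
\]
In particular, if $|F_1|\le|F_2|$, then $F_1=F_2$.
\end{corollary}

For the last statement, note that $F_1$, $F_2$ and their common coarsening $F_1\wedge F_2$ then have the same number of atoms. Under mutual dominance we may apply the corollary with the smaller oracle as Oracle~1. This recovers Theorem~2 of \citet{LLW2026}.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:construction}}

\begin{proof}
For each $l$, choose a finite sequence in $X_l$ that visits every member of $X_l$ and in which consecutive terms are linked. Create a state $(l,s)$ for each position $s=1,2,\dots$ of this sequence, and label it by the term in that position. Player~1 pools $(l,2i-1)$ with $(l,2i)$, and player~2 pools $(l,2i)$ with $(l,2i+1)$, whenever both states exist. All their other atoms are singletons. Each sequence thus becomes a chain as in \citet{Rubinstein1989}. The adjacent states are the consecutive positions, and the $l$th chain is a CKC $C_l$.

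Let $A_v$ be the set of states whose label has vector $v$, and let $B_j$ be the set of states whose label has index $j$. These sets are non-empty, and the stated equivalence holds.

A strategy $\tau_2$ corresponds to a partition $\mathcal T$ of $[m]$. Let $\tau_1$ announce on $A_v$ the list $(\sum_{i\in T}v_i)_{T\in\mathcal T}$. Adjacent states have labels $(v,j)$ and $(v+\lambda(e_k-e_j),k)$ with $\lambda\ne0$ and $j\ne k$. Their lists are equal if and only if $j$ and $k$ lie in the same member of $\mathcal T$. By Observation~\ref{obs:matching}, $\tau_1$ matches $\tau_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:independent}}\label{app:independent}

We start with a lemma that holds whenever Oracle~1 dominates Oracle~2. For each $j\in[m]$, choose a strategy $\tau^j$ of Oracle~1 that matches the strategy announcing whether $B_j$ has occurred. Label its signals by distinct real numbers, and put
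\[
p(\omega)=(\tau^1(\omega),\dots,\tau^m(\omega))\in\mathbb R^m.
\]
The map $p$ is constant on each $A\in F_1$, and we denote its value there by $p(A)$. Let $\omega\in B_j$ and $\omega'\in B_k$ be adjacent. By Observation~\ref{obs:matching}, $p(\omega)=p(\omega')$ if $j=k$. If $j\ne k$, the two points differ in coordinates $j$ and $k$ and in no other.

Let $P$ be the space of real polynomials in $z_1,\dots,z_m$ of degree at most one in each variable. Its dimension is $2^m$. Write $\partial_j$ for the derivative with respect to $z_j$. For $\omega\in B_j$, define the linear functional $\ell_\omega(f)=(\partial_jf)(p(\omega))$ on $P$. Let
\begin{align*}
I&=\{f\in P: f(p(A))=0\text{ for all }A\in F_1\},\\
J&=\{f\in I:\ell_\omega(f)=0\text{ for all }\omega\in\Omega\}.
\end{align*}

\begin{lemma}\label{lem:ck}
For every $f\in I$, the event $\{\omega:\ell_\omega(f)=0\}$ is a union of CKCs. Consequently, $\dim I-\dim J\le c$.
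\end{lemma}

\begin{proof}
Let $\omega\in B_j$ and $\omega'\in B_k$ be adjacent. If $j=k$, then $\ell_\omega=\ell_{\omega'}$. Otherwise, there are non-zero numbers $a$ and $b$ such that
\[
p(\omega)+ae_j=p(\omega')+be_k.
\]
The polynomial $f$ is affine in each variable, and it vanishes at $p(\omega)$ and at $p(\omega')$. Evaluating it on the two sides gives $a\,\ell_\omega(f)=b\,\ell_{\omega'}(f)$. So $\ell_\omega(f)=0$ if and only if $\ell_{\omega'}(f)=0$, which proves the first statement. It follows that $J$ is defined within $I$ by one linear condition for each CKC.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:independent}]
By independence and full support, every atom of $F_1$ and every CKC meets every $B_j$. This has two consequences.
\begin{enumerate}[(a)]
\item If $f\in J$, then $\partial_jf\in I$ for every $j$. Indeed, for $A\in F_1$ choose $\omega\in A\cap B_j$. Then $(\partial_jf)(p(A))=\ell_\omega(f)=0$.
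\item If $f\in I$ does not involve some variable $z_j$, then $f\in J$. Indeed, $\ell_\omega(f)=0$ for all $\omega\in B_j$. Every CKC contains such a state, so Lemma~\ref{lem:ck} applies.
\end{enumerate}
For $f\in P$, the derivative $\partial_jf$ does not involve $z_j$. Hence (a) and (b) show that $J$ is closed under all partial derivatives. Differentiating a non-zero member of $P$ with respect to the variables of one of its monomials of highest degree yields a non-zero constant. No such constant lies in $I$. Therefore $J=\{0\}$.

Lemma~\ref{lem:ck} now gives $2^m-|F_1|\le\dim I\le c$. Moreover, by (b), the only member of $I$ that does not involve $z_m$ is zero. So evaluation at the points $p(A)$ is injective on a space of dimension $2^{m-1}$, and $|F_1|\ge2^{m-1}$.
\end{proof}

The next lemma supplies the sets to which we apply Proposition~\ref{prop:construction}.

\begin{lemma}\label{lem:recursion}
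Let $m\ge1$ and $1\le c\le2^{m-1}$. There are a set $V\subset\mathbb Z^m$ of size $2^m-c$, a probability distribution $\alpha$ on $V$ with full support, and a partition of $V\times[m]$ into $c$ connected classes, such that:
\begin{enumerate}[(i)]
\item for each class $X$, the weight $\alpha(\{v:(v,j)\in X\})$ is the same for all $j\in[m]$;
\item for each $j\in[m]$, we have $e_j\in V$, and $(e_j,1)$ and $(e_1,j)$ lie in the same class.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$, take $V=\{e_1\}$. We show that a solution for $(m,c)$ yields solutions for $(m+1,2c)$ and $(m+1,2c-1)$, which covers all cases. Embed $\mathbb Z^m$ in $\mathbb Z^{m+1}$ by appending a zero. Put $u=e_{m+1}-e_1$, and let $X_0$ be the class of $(e_1,1)$.

For $\lambda\in\{1,2\}$, let $V^\lambda=V\cup(V+\lambda u)$. The last coordinate shows that this union is disjoint. Give each of $v$ and $v+\lambda u$ the weight $\alpha(v)/2$. Replace each class $X$ by the two classes
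\begin{align*}
X'&=X\ \cup\ \{(v+\lambda u,m+1):(v,1)\in X\},\\
X''&=\{(v+\lambda u,j):(v,j)\in X\}\ \cup\ \{(v,m+1):(v,1)\in X\}.
\end{align*}
These $2c$ sets partition $V^\lambda\times[m+1]$. They are connected, because translation preserves links, $(v+\lambda u,m+1)$ is linked to $(v,1)$, and $(v,m+1)$ is linked to $(v+\lambda u,1)$. At every index, each of $X'$ and $X''$ has half the weight of $X$, so (i) holds. Property (ii) is inherited for $j\le m$.

\emph{The case $(m+1,2c)$.} Take $\lambda=1$. Then $|V^1|=2^{m+1}-2c$ and $e_{m+1}=e_1+u\in V^1$. Both $(e_{m+1},1)$ and $(e_1,m+1)$ lie in $X_0''$, so (ii) holds for $j=m+1$ as well.

\emph{The case $(m+1,2c-1)$.} Take $\lambda=2$, and put $y=e_1+2u$. The last coordinates in $V^2$ are $0$ and $2$, so $e_{m+1}\notin V^2$. Add this vector, which brings the size to $2^{m+1}-(2c-1)$. Split the weight of $y$ equally between $y$ and $e_{m+1}$. For each $j\in[m+1]$, put $(e_{m+1},j)$ in the class of $(y,j)$. Finally, merge $X_0'$ and $X_0''$. There are now $2c-1$ classes, and (i) is preserved.

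We check that the classes are connected. Let $j\le m$, and let $X$ be the original class of $(e_1,j)$. Then $(e_{m+1},j)$ was added to $X''$. By (ii) we have $(e_j,1)\in X$, so $X''$ contains $(e_j,m+1)$, which is linked to $(e_{m+1},j)$. The remaining new pair $(e_{m+1},m+1)$ was added to $X_0'$. It is linked both to $(e_1,1)\in X_0'$ and to $(y,1)\in X_0''$, so the merged class is connected. Both $(e_{m+1},1)$ and $(e_1,m+1)$ lie in the merged class, so (ii) holds.
\end{proof}

\begin{proof}[Proof that the bound in Theorem~\ref{thm:independent} is attained]
For $c\le2^{m-1}$, apply Proposition~\ref{prop:construction} to the classes $X_1,\dots,X_c$ of Lemma~\ref{lem:recursion}. Then $|F_1|=2^m-c$, and every $A_v\cap B_j$ is non-empty and lies in a single CKC. Give $A_v\cap B_j$ probability $\alpha(v)/m$, divided equally among its states. Under this prior, $F_1$ and $F_2$ are independent and $\mu(B_j)=1/m$. By (i), $\mu(C_l\cap B_j)$ does not depend on $j$, so $F_2$ is also independent of $\mathcal C$.

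For $c>2^{m-1}$, start from the model with $2^{m-1}$ CKCs. Replace one CKC by $c-2^{m-1}+1$ equally likely copies, which both players can tell apart and neither oracle can. This preserves dominance, both independence assumptions, and $|F_1|=2^{m-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:partial}}

We use the edge-isoperimetric inequality for the cube in the following form \citep{Harper1964,Hart1976}. If $D$ is a non-empty family of subsets of $[m]$, then there are at most $\frac12|D|\log_2|D|$ pairs $(S,j)$ with $j\notin S$ such that both $S$ and $S\cup\{j\}$ belong to $D$.

\begin{proof}
Keep the notation $p,P,I,J,\ell_\omega$ of Appendix~\ref{app:independent}. Let $q=2^m-\dim J$, which is positive because $1\notin J$. For each $j$, every $f\in P$ has a unique expression $f=g+z_jh$ in which $g$ and $h$ do not involve $z_j$. Let $J_j$ be the span of all the polynomials $g$ and $h$ that arise in this way from members of $J$, and put $d_j=2^{m-1}-\dim J_j$. We bound $\sum_jd_j$ from both sides.

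\emph{Step 1: an upper bound.} Identify each monomial with its set of variables $S\subseteq[m]$, and order the monomials by the value of $\sum_{i\in S}2^i$. By Gaussian elimination, the number of distinct leading monomials of the non-zero members of a subspace equals its dimension. Let $D$ be the family of subsets of $[m]$ that are not leading monomials in $J$. Let $D_j$ be the family of subsets of $[m]\setminus\{j\}$ that are not leading monomials in $J_j$. Then $|D|=q$ and $|D_j|=d_j$.

Let $j\notin S$ and $f=g+z_jh\in J$. If $S$ is the leading monomial of $f$, then it is the leading monomial of $g$. If $S\cup\{j\}$ is the leading monomial of $f$, then $S$ is the leading monomial of $h$. Thus $S\in D_j$ implies that both $S$ and $S\cup\{j\}$ belong to $D$. The isoperimetric inequality gives
\begin{equation}\label{eq:upper}
\sum_{j=1}^m2d_j\ \le\ q\log_2q.
\end{equation}

\emph{Step 2: a lower bound.} Choose a maximal family $\mathcal A\subseteq F_1$ for which the functionals $f\mapsto f(p(A))$, $A\in\mathcal A$, are linearly independent on $P$. Then $|\mathcal A|=2^m-\dim I$. Put $\varepsilon=\dim I-\dim J$, so that $q=|\mathcal A|+\varepsilon$. By Lemma~\ref{lem:ck}, $\varepsilon\in\{0,1\}$. If $\varepsilon=1$, take $f\in I\setminus J$. Since the CKC is unique, the same lemma gives $\ell_\omega(f)\ne0$ for every $\omega$. In that case, no $\ell_\omega$ is a linear combination of the evaluations at the points $p(A)$.

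Fix $j$ and $\omega\in B_j$. If $f=g+z_jh\in J$, then $h(p(\omega))=\ell_\omega(f)=0$ and $f(p(\omega))=0$, so $g(p(\omega))=0$ as well. Hence every member of $J_j$ vanishes at $p(\omega)$. It follows that both $\ell_\omega$ and evaluation at $p(\omega)$ vanish on $J_j+z_jJ_j$, a subspace of codimension $2d_j$ in $P$. We take the evaluations for those $A\in\mathcal A$ that meet $B_j$, together with one $\ell_\omega$, $\omega\in B_j$, if $\varepsilon=1$. These functionals are independent, so
\begin{equation}\label{eq:lower}
2d_j\ \ge\ |\{A\in\mathcal A:A\cap B_j\ne\varnothing\}|+\varepsilon.
\end{equation}

\emph{Step 3: conclusion.} Summing \eqref{eq:lower} over $j$ and using \eqref{eq:upper}, we obtain
\[
\sum_{A\in\mathcal A}t(A)+\varepsilon m\ \le\ q\log_2q.
\]
Consider the numbers $t(A)$ for $A\in\mathcal A$, together with the number $m$ if $\varepsilon=1$. There are $q$ of them, and their average is at most $\log_2q$. Since $x\mapsto2^{-x}$ is convex and decreasing,
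\[
\sum_{A\in F_1}2^{-t(A)}+2^{-m}\ \ge\ \sum_{A\in\mathcal A}2^{-t(A)}+\varepsilon2^{-m}\ \ge\ q\,2^{-\log_2q}=1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:meet}}

We view the subsets of a finite set $E$ as the vector space $\mathbb F_2^E$, with symmetric difference as addition. Graphs may have loops and parallel edges. A \emph{cut} is the set of edges that join some set of vertices to its complement. The cuts of a graph with edge set $E$ form a subspace of $\mathbb F_2^E$, its \emph{cut space}.

\begin{lemma}\label{lem:cuts}
Let $U_1$ be the cut space of a finite graph $H$ with edge set $E$. Let $U_2$ be a subspace of $\mathbb F_2^E$, each of whose members is a union of members of $U_1$. Then
\[
\dim U_2+\dim(U_1+U_2)\ \le\ 2\dim U_1.
\]
\end{lemma}

\begin{proof}
Write $r_i=\dim U_i$ and
\[
\Phi=2r_1-r_2-\dim(U_1+U_2)=r_1-2r_2+\dim(U_1\cap U_2).
\]
Suppose that $\Phi<0$, and take such an example with $|E|$ as small as possible. Then $r_2\ge1$. We use two operations. \emph{Contracting} an edge $e$ replaces $E$ by $E\setminus\{e\}$ and each $U_i$ by $\{Y\in U_i:e\notin Y\}$. \emph{Deleting} a set $T$ of edges replaces $E$ by $E\setminus T$ and each $U_i$ by $\{Y\setminus T:Y\in U_i\}$. Both preserve the assumption on unions. In both cases the new first space is the cut space of the graph obtained by the operation of the same name. So, by minimality, contracting an edge or deleting a non-empty set makes $\Phi$ non-negative.

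\emph{Step 1: $U_1\cap U_2=\{\varnothing\}$ and $r_1=2r_2-1$.} If an edge belonged to a member of $U_1\cap U_2$, contracting it would lower each of $r_1$, $r_2$ and $\dim(U_1\cap U_2)$ by one, leaving $\Phi$ unchanged. So $U_1\cap U_2=\{\varnothing\}$. Now take an edge in some member of $U_2$. By assumption, it also lies in a member of $U_1$. Contracting it lowers $r_1$ and $r_2$ by one, and thus raises $\Phi$ by exactly one. Hence $\Phi=-1$, that is, $r_1=2r_2-1$.

\emph{Step 2: $|E|=3r_2-1$.} For a subspace $U$, let $U[T]=\{Y\in U:Y\subseteq T\}$. Deleting $T$ lowers the dimension of $U$ by $\dim U[T]$. Since deleting a non-empty $T$ must raise $\Phi$,
\begin{equation}\label{eq:delete}
\dim U_2[T]+\dim(U_1+U_2)[T]\ >\ 2\dim U_1[T].
\end{equation}
For $T=\{e\}$ the left-hand side is therefore positive, so $\{e\}\in U_1+U_2$. This holds for every edge, so $U_1+U_2=\mathbb F_2^E$ and $|E|=r_1+r_2=3r_2-1$.

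\emph{Step 3: every non-empty cut has at least three edges.} Let $T$ be a non-empty cut of least size. Then $U_1[T]=\{\varnothing,T\}$. A non-empty member of $U_2[T]$ would be a union of cuts contained in $T$, and so would equal $T$. This is excluded by Step~1. Thus $\dim U_2[T]=0$, and \eqref{eq:delete} reads $|T|>2$.

To conclude, consider the vertices of $H$ whose single-vertex cuts are non-empty. These cuts span $U_1\ne\{\varnothing\}$ and sum to zero, so there are at least $r_1+1=2r_2$ such vertices. Each of these cuts has at least three edges, and each edge is counted at most twice. Hence $|E|\ge3r_2$, contradicting Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meet}]
Let $E$ be the set of adjacent pairs of states. For $Z\subseteq\Omega$, let $\delta(Z)$ be the set of pairs in $E$ with exactly one state in $Z$. The map $\delta:\mathbb F_2^\Omega\to\mathbb F_2^E$ is linear. Its kernel consists of the unions of CKCs, and has dimension $c$. Let $W_i$ be the space of unions of atoms of $F_i$, and put $U_i=\delta(W_i)$. Then $U_1$ is the cut space of the graph with vertex set $F_1$ in which each pair in $E$ joins the atoms containing its two states.

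Let $Z\in W_2$, and let $\tau_1$ match the strategy announcing whether $Z$ has occurred. By Observation~\ref{obs:matching}, $\delta(Z)$ is the set of adjacent pairs that $\tau_1$ separates. This is the union of the sets $\delta(Z')\in U_1$ over the atoms $Z'$ of $\tau_1$. So Lemma~\ref{lem:cuts} applies.

The set $\Omega$ lies in $W_1$ and in the kernel of $\delta$, and $W_1\cap W_2$ consists of the unions of atoms of $F_1\wedge F_2$. Therefore
\[
\dim U_1\le|F_1|-1,\qquad\dim U_2\ge m-c,
\]
and
\[
\dim(U_1+U_2)\ \ge\ \dim(W_1+W_2)-c=|F_1|+m-|F_1\wedge F_2|-c.
\]
Substituting in Lemma~\ref{lem:cuts} gives $|F_1|+|F_1\wedge F_2|\ge2(m-c+1)$.

To attain equality, put $h=m-c+1$, so that $1\le k\le h$. Let
\begin{align*}
V&=\{e_1,\dots,e_h\}\cup\{2e_j-e_1:k<j\le h\}\subset\mathbb Z^m,\\
X_1&=\{(e_j,j):j\le h\}\cup\{(2e_j-e_1,1),\ (e_1,j):k<j\le h\}.
\end{align*}
The pair $(e_1,1)$ is linked to $(e_j,j)$ for $1<j\le h$. For $k<j\le h$, the pair $(2e_j-e_1,1)$ is linked to both $(e_j,j)$ and $(e_1,j)$. So $X_1$ is connected. Let $X_2,\dots,X_c$ be the singletons $\{(e_1,j)\}$ for $h<j\le m$, and apply Proposition~\ref{prop:construction}.

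In the resulting model, $|F_1|=2h-k$. For $2\le j\le k$ we have $A_{e_j}=B_j$, which gives $k-1$ atoms of $F_1\wedge F_2$. The atom $A_{e_1}$ meets $B_1$ and every $B_j$ with $j>k$, so the remaining states form one more atom. Hence $|F_1\wedge F_2|=k$ and $|F_1|+|F_1\wedge F_2|=2h$.
\end{proof}

\end{document}
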